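# ON CONSISTENCY OF UNREGULARISED NONPARAMETRIC INSTRUMENTAL VARIABLE REGRESSION WITH CONVEXITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotonicity and convexity leave nonparametric instrumental variable regression ill-posed. We show that the minimum distance estimator which imposes such a constraint, with no penalty, sieve or norm bound, is nevertheless consistent if it uses enough instruments. Let the $m$-th derivative be nonnegative, and let the instruments be $J$ group indicators. All minimisers are consistent on compact subintervals, in all identified models satisfying standard regularity conditions, if and only if $J/n\to0$ and $J$ is at least of order $n^{1/(2m+2)}$. The threshold is $n^{1/4}$ for monotonicity and $n^{1/6}$ for convexity. If also $J\ge n^{1/(2m+1)}\log n$, consistency holds in $L^2$ up to the boundary.

*JEL Classification:* C13, C14, C26.

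*Keywords:* Instrumental Variable, Shape Constraints, Many Instruments, Ill-Posed Inverse Problems.

## 1 Introduction

Let $Y=\varphi_0(X)+U$, where the endogenous regressor $X$ and the instrument $Z$ take values in $[0,1]$. Nonparametric instrumental variable regression (NPIVR) defines $\varphi_0$ through
$$E[Y-\varphi_0(X)\mid Z]=0,\tag{1}$$
so that $\varphi_0$ minimises $Q_\infty(\varphi):=E\big[(E[Y-\varphi(X)\mid Z])^2\big]$. This problem is ill-posed, and the consistency results that we know all rest on an explicit regularisation. It may be a compact parameter set (Newey and Powell (2003)), a sieve (Blundell, Chen, and Kristensen (2007)), or a penalty (Hall and Horowitz (2005), Darolles, Fan, Florens, and Renault (2011), Chen and Pouzo (2012), Gagliardini and Scaillet (2012)). Shape-constrained estimators keep one of these devices. Chetverikov and Wilhelm (2017) impose monotonicity on a sieve and also assume a monotone instrument. Dikkala, Lewis, Mackey, and Syrgkanis (2020) work with bounded classes of monotone or convex functions. Scaillet (2016) gives a reason for this caution: under a constraint $\nabla^m\varphi\ge0$, spikes at the boundary make $Q_\infty$ arbitrarily small at a fixed $L^2$ distance from $\varphi_0$. He warns that naive estimators, which minimise an empirical analogue $Q_n$ of $Q_\infty$, may therefore be inconsistent.

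We ask whether they really are. The answer depends on the number $J$ of instruments used to build $Q_n$: the naive estimator can fail when $J$ is small, and it is consistent once $J$ passes a sharp threshold. That threshold depends on $m$ only, and the result holds however severe the ill-posedness is.

The reason is the many-instrument bias. Each observation enters its own first-stage average, so that, informally,
$$Q_n(\varphi)\approx Q_\infty(\varphi)+\frac Jn\,E\big[(Y-\varphi(X))^2\big].$$
The second term is a Tikhonov penalty centred at $E[Y\mid X]$. This bias is classical (Bekker (1994)). It is usually removed, by Angrist, Imbens, and Krueger (1999) in linear models and by van der Laan, Kallus, and Bibaut (2025) in NPIVR. Deliberate mixtures of the two criteria appear in $k$-class estimation and in anchor regression (Rothenhäusler, Meinshausen, Bühlmann, and Peters (2021)). The approximation cannot hold for all $\varphi$, because an interpolant of the data has $Q_n=0$. Our contribution is to determine when the penalty is effective over a whole cone of shape-constrained functions, which is not locally compact and contains spikes carried by a single observation. Section 2 proves consistency, and Section 3 proves the converse.

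## 2 Consistency with convexity constraints

We observe $n$ independent copies of $(Y,X,Z)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2[0,1]$, and $\|q\|_Z^2:=E[q(Z)^2]$. Let $f(x|z)$ be the conditional density of $X$ given $Z$, and $(A\varphi)(z):=\int\varphi(x)f(x|z)\,dx$.

**Assumption 1:** *The operator $A$ is injective on $L^2[0,1]$.*

**Assumption 2:** *The density of $Z$, the density $f$ and the moment $E[U^4\mid Z]$ are bounded. The density $f_X$ of $X$ is bounded away from zero.*

Then $A$ is compact, and the ill-posedness result of Scaillet (2016) applies.

Fix $m\ge1$. Let $\Theta_m$ be the cone of square integrable functions on $(0,1)$ with $\nabla^m\varphi\ge0$, meaning that all divided differences of order $m$ are nonnegative. Thus $\Theta_1$ consists of the nondecreasing functions and $\Theta_2$ of the convex functions. We take $\nabla^{m-1}\varphi$ to be right-continuous.

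Let $J=J_n\le n$. Group $G_j$ consists of the $n_j$ observations whose rank in $Z$ lies in $((j-1)n/J,\,jn/J]$. Estimating conditional means by group means gives
$$Q_n(\varphi):=\frac1n\sum_{j=1}^J n_j\Big(\frac1{n_j}\sum_{i\in G_j}(Y_i-\varphi(X_i))\Big)^2,$$
the two-stage least squares criterion with the group indicators as instruments. A *naive estimator* over a set $\Theta$ is any $\hat\varphi\in\Theta$ with $Q_n(\hat\varphi)\le\inf_\Theta Q_n+o_P(J/n)$. Over $\Theta_1$ or $\Theta_2$, a quadratic programme gives an exact minimiser. The criterion ignores what happens outside the sample range $[X_{(1)},X_{(n)}]$. We therefore let $\tilde\varphi$ equal $\hat\varphi$ on that range and continue it as a constant on each side.

**Proposition 1.** *Let Assumptions 1 and 2 hold, let $\varphi_0\in\Theta\subset\Theta_m$, and let $J/n\to0$. Every naive estimator over $\Theta$ has the following properties.*

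*(i) If $\liminf J\,n^{-1/(2m+2)}>0$, then $\displaystyle\int_{J/n}^{1-J/n}(\hat\varphi-\varphi_0)^2=o_P(1)$.*

*(ii) If $J\ge n^{1/(2m+1)}\log n$, then $\|\tilde\varphi-\varphi_0\|=o_P(1)$.*

The trimming in (i) concerns the loss only, not the estimator, and $\varphi_0$ may be unbounded. If $\Theta$ makes all derivatives nonnegative, as in the last example of Scaillet (2016), then (ii) applies with every $m$. Any $J=o(n)$ that exceeds a positive power of $n$ then gives consistency in $L^2$.

The proof uses four lemmas, stated under the conditions of (i). The positive constants $c,C$ depend only on $m$, the model and the sequence $(J_n)$.

Put $\alpha:=J/n$, so that $\alpha n_j\to1$ uniformly. For a function $r$ of the observation, let $(Tr)_j:=n_j^{-1/2}\sum_{i\in G_j}r_i$. Equip $\mathbb R^J$ with $\langle y,y'\rangle_J:=J^{-1}\sum_j y_jy'_j$. Then $Q_n(\varphi)=\alpha\|T(Y-\varphi)\|_J^2$. For a function $h$ of $X$, write
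$$Th=s(h)+\xi(h),\qquad s(h):=T(Ah).$$
Let $E_Z$ denote expectation given $Z_1,\dots,Z_n$. Given these variables, $s(h)$ is fixed and the coordinates of $\xi(h)$ are independent and centred. With $\|q\|_n^2:=n^{-1}\sum_i q(Z_i)^2$, we have
$$\|s(h)\|_J\le\alpha^{-1/2}\|Ah\|_n,\qquad |s_j(h)|\le C\alpha^{-1/2}\textstyle\int|h|.\tag{2}$$
Moreover, uniformly over $\|h\|\le1$,
$$\|Ah\|_n^2=\|Ah\|_Z^2+o_P(1),\qquad \alpha\|s(h)\|_J^2=\|Ah\|_Z^2+o_P(1).\tag{3}$$
The first claim is the law of large numbers for $f(x|Z)f(x'|Z)$ in $L^2([0,1]^2)$. For the second, let $\Pi$ take group means, so that $\alpha\|s(h)\|_J^2=\|\Pi Ah\|_n^2$. We have $E\|q-\Pi q\|_n^2\to0$ for Lipschitz $q$, and hence for every square integrable $q$. Apply this to $q=f(x|\cdot)$, integrate over $x$, and use the Cauchy–Schwarz inequality.

We call *shells* the intervals $[2^{-l-1},2^{-l})$ and $[1-2^{-l},1-2^{-l-1})$, $l\ge1$. They partition $(0,1)$. For a shell $B$ of length $|B|$, let $B^*$ be the concentric interval of length $2|B|$. Cut $B^*$ into $4m+1$ equal pieces, and call pieces $1,5,\dots,4m+1$ the *test intervals* of $B$. With $V_B$ the total variation on $B$, set
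$$[h]_B:=\sup_B|h|+V_B(h)+|B|^{m-1}V_B(\nabla^{m-1}h).$$

**Lemma 1.** *If $\varphi\in\Theta_m$, then $[\varphi]_B\le C\max_I\inf_I|\varphi|$, where $I$ runs over the test intervals of $B$. In particular, $|B|^{1/2}[\varphi]_B\le C\|\varphi1_{B^*}\|$.*

**Proof:** Take $x_0<\dots<x_m$, one in each test interval, and put $b:=\max_a|\varphi(x_a)|$. Interpolate $\varphi$ by a polynomial at $x_0,\dots,x_{m-1}$, and by another at $x_1,\dots,x_m$. Each error is a nonnegative divided difference times the product of the factors $x-x_a$ over the nodes. The two products have opposite signs on $[x_0,x_m]$, so $\varphi$ lies between the two polynomials there. The nodes being well separated,
$$\sup_{[x_0,x_m]}|\varphi|\le Cb.\tag{4}$$
This interval contains $B$ with a margin $|B|/10$ on each side. Integrating the nonnegative measure $\nabla^m\varphi$ against a smooth cutoff shows that its mass on $B$ is at most $Cb|B|^{1-m}$. On $B$, $\varphi$ is the $m$-fold integral of this measure plus a polynomial of degree less than $m$, which is then bounded by $Cb$. Hence $V_B(\varphi)\le Cb$. ∎

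Let $\mathcal H_\infty$ be the set of functions $h$ with $\|h\|\le1$ and $|B|^{1/2}[h]_B\le1$ for all shells $B$. The next lemma is the source of the exponent $1/(2m+2)$.

**Lemma 2.** *There is a sequence $\varepsilon=\varepsilon_n\to0$, with $\varepsilon\ge(\log n)^{-2}$, such that the following holds with probability tending to one. The set $\mathcal H_\infty$ has a partition, depending only on $Z_1,\dots,Z_n$, into at most $\exp(\varepsilon^2J)$ sets on each of which $\|s(h-h')\|_J\le\varepsilon$. Under the condition of (ii), we may take $\varepsilon=(\log n)^{-2}$.*

**Proof:** The $\delta$-entropy of a set is the logarithm of the number of balls of radius $\delta$ needed to cover it. We use two known bounds.

- The functions on $[0,1]$ with $\sup|g|+V(\nabla^{m-1}g)\le1$ have $\delta$-entropy at most $C\delta^{-1/m}$ in $L^2$ (Birman and Solomjak (1967), Mammen and van de Geer (1997)).
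- An operator of Hilbert–Schmidt norm $H$ maps the unit ball to a set of $\eta$-entropy at most $CH^2/\eta^2$, by Sudakov's inequality (Ledoux and Talagrand (1991)).

Let $\|g\|_*^2:=\sum_B|B|^{1/2}\|g1_B\|^2$. Rescale each shell to $[0,1]$ and approximate on it within $\delta|B|^{-1/8}$. This shows that $\mathcal H_\infty$ has $\delta$-entropy at most $C\delta^{-1/m}$ for $\|\cdot\|_*$.

Since $f$ is bounded and $\sum_B|B|^{1/2}<\infty$, the operator $A$ is Hilbert–Schmidt from $\|\cdot\|_*$ to $\|\cdot\|_Z$, and bounded by $C$ from $\|\cdot\|_*$ to $\|\cdot\|_n$. For an orthonormal basis $(e_a)$, we have $E\sum_{a>p}\|Ae_a\|_n^2=\sum_{a>p}\|Ae_a\|_Z^2\to0$ as $p\to\infty$. Let $\eta\to0$ and $p=\lceil1/\eta\rceil$. The first $p$ coordinates contribute entropy at most $p\log(C/\eta)$, and we apply Sudakov's bound to the others. Thus the image of the unit ball has $\eta$-entropy $o_P(\eta^{-2})$ for $\|\cdot\|_n$.

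First fix $\varepsilon>0$. Cover $\mathcal H_\infty$ by $\exp(\varepsilon^2J/2)$ balls of radius $C(\varepsilon^2J)^{-m}$ for $\|\cdot\|_*$. By (2), it suffices to cut each ball into sets whose images have diameter at most $\varepsilon\alpha^{1/2}$ for $\|\cdot\|_n$. Since
$$\alpha^{1/2}J^m=(J^{2m+2}/n)^{1/2}J^{-1/2}\ge cJ^{-1/2},$$
we can take $\eta=c\,\varepsilon^{2m+1}J^{-1/2}$, at an entropy cost $o_P(J)$. This proves the claim for each fixed $\varepsilon$, and hence for a sequence that tends to zero slowly enough.

Under the condition of (ii), $\alpha^{1/2}J^m\ge1$. With $\varepsilon=(\log n)^{-2}$ and $\eta=c\,\varepsilon^{2m+1}$, the cost is at most a power of $\log n$. ∎

Let $\tau$ be the power of two in $(\varepsilon\alpha/2,\varepsilon\alpha]$, and $D:=[\tau,1-\tau)$. Then $n\tau\ge n^c$, and $D$ is a union of $O(\log n)$ shells. Let $\mathcal H$ consist of the functions in $\mathcal H_\infty$ that vanish outside $D$. They satisfy $|h|\le\tau^{-1/2}$.

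**Lemma 3.** *Uniformly over $h\in\mathcal H$, $\|\xi(h)\|_J\le C\|h\|+o_P(1)$.*

**Proof:** For an interval $I$, we have $E_Z\xi_j(1_I)^2\le C|I|$ and $E_Z\xi_j(1_I)^4\le C(|I|^2+\alpha|I|)$. Independence across groups gives
$$E_Z\|\xi(1_I)\|_J^4\le C(|I|^2+|I|/n).\tag{5}$$
Cut each shell of $D$ into $d$ equal pieces, where $d$ is a power of two of order $(\log n)^8$. Let $\bar h$ be the step function that agrees with $h$ at their left endpoints. Then $\|h-\bar h\|^2\le C(\log n)/d$.

Consider the Gram matrix of the images under $\xi$ of the normalised indicators of the pieces. It has $O((\log n)^9)$ rows, its conditional mean has norm at most $C$, and its entries have conditional variance at most $Cd/(\varepsilon J)$. Hence $\|\xi(\bar h)\|_J^2\le(C+o_P(1))\|\bar h\|^2$ uniformly.

On a shell $B$, the function $h-\bar h$ is a signed mixture of indicators of subintervals of the pieces, with total weight at most $V_B(h)\le|B|^{-1/2}$. Each subinterval is a union of at most two dyadic intervals of each length $2^{-p}|B|$, $d\le2^p\le2n$, and of at most two remainders. By (5), the maximum of $\|\xi(1_I)\|_J$ over the $2^p$ dyadic intervals of level $p$ has conditional mean at most
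$$C|B|^{1/2}\big(2^{-p/4}+(n\tau)^{-1/4}\big).$$
A remainder $I$ lies in a dyadic interval $I'$ of the last level. By positivity of the indicators,
$$|\xi_j(1_I)|\le|\xi_j(1_{I'})|+s_j(1_{I'})\le|\xi_j(1_{I'})|+C|B|n^{-1/2}.$$
Summing over levels and shells gives
$$E_Z\sup_{h\in\mathcal H}\|\xi(h-\bar h)\|_J\le C\log n\,\big(d^{-1/4}+(n\tau)^{-1/4}\log n\big)\to0.\qquad∎$$

Restrict the partition of Lemma 2 to $\mathcal H$, and refine it into sets of $L^2$ diameter at most $\varepsilon$. Done shell by shell, this adds a power of $\log n$ to the entropy. Choosing one point in each set gives a net $\mathcal N\subset\mathcal H$ that depends only on $Z_1,\dots,Z_n$, with $\log\#\mathcal N\le2\varepsilon^2J$. Every $h\in\mathcal H$ has a representative $h'\in\mathcal N$ with
$$\|h-h'\|\le\varepsilon,\qquad\|s(h-h')\|_J\le\varepsilon,\qquad\|T(h-h')\|_J=o_P(1).\tag{6}$$
The last bound is uniform, by Lemma 3 applied to $(h-h')/2$.

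We call an observation *extreme* if $X_i\notin D$, and a group *clean* if it contains no extreme observation. There are $O_P(\varepsilon J)$ unclean groups. We write $\|y\|_J^2=\|y\|_{\rm cl}^2+\|y\|_{\rm un}^2$ for the contributions of clean and unclean groups. The next lemma exhibits the penalty.

**Lemma 4.** *Uniformly over $\lambda\in[0,1]$ and $h\in\mathcal H$,*
$$\|T(\lambda U-h)\|_{\rm cl}^2\ge E\big[(\lambda U-h(X))^2\big]-8\|Ah\|_Z^2-o_P(1).$$

**Proof:** Let $y$ be a random variable with any mean, variance $\sigma^2$, and fourth central moment at most $\kappa$. For $q$ independent copies, the variable $W:=\sum_a(y_a-\bar y)^2$ satisfies $W\le\sum_ay_a^2$, $EW=(q-1)\sigma^2$ and $EW^2\le q^2\kappa$. For $t>0$, it follows that
$$Ee^{-ty^2}\le(Ee^{-tW})^{1/q}\le\exp\{-t(1-1/q)\sigma^2+t^2q\kappa/2\}.$$
For at most $J$ independent variables of this kind, the choice $t=1/(q^2\kappa)$ gives
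$$P\Big(\sum y_j^2\le(1-1/q)\sum\sigma_j^2-J/q\Big)\le\exp\{-J/(2q^3\kappa)\}.\tag{7}$$

Condition on $Z_1,\dots,Z_n$ and on the set of extreme indices. Put $r:=\lambda U-h(X)$, and apply (7) to $y_j=(Tr)_j$ over the clean groups. We have $P(X\notin D\mid Z)\le C\tau$, $E[r^2\mid Z]\le C$ and $E[r^4\mid Z]\le C/\tau$. Hence $\sigma_j^2\le C$, and we can take $\kappa=C/\varepsilon$. With $q=\lceil\varepsilon^{-1/4}\rceil$, the bound (7) is at most $\exp(-c\varepsilon^{7/4}J)$. This permits a union bound over $h\in\mathcal N$ and $\lambda\in\varepsilon\mathbb Z\cap[0,1]$.

Since $r=\lambda U$ outside $D$ and $E[r\mid Z]=-Ah(Z)$,
$$\mathrm{Var}(r\mid Z,X\in D)\ge E[r^2\mid Z]-8\,Ah(Z)^2-C\tau^{1/2}.$$
These terms are bounded, and the unclean groups form a vanishing fraction. So, uniformly over the net,
$$\|Tr\|_{\rm cl}^2\ge\frac1n\sum_iE[r^2\mid Z=Z_i]-8\|Ah\|_n^2-o_P(1).$$

The average converges uniformly to $E[r^2]$. The term in $U^2$ does not involve $h$. For the cross term, use the law of large numbers in $L^2[0,1]$ for $x\mapsto E[U\mid X=x,Z]f(x|Z)$. The error in the term in $h^2$ is at most
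$$\sum_{B\subset D}|B|^{-1}\int_B\Big|\frac1n\sum_if(x|Z_i)-f_X(x)\Big|\,dx=O_P(n^{-1/2}\log n).$$
With (3), this proves the lemma on the net. It extends to all $(\lambda,h)$ by (6), because $\|TU\|_J=O_P(1)$ and the right side is bounded and Lipschitz in $(\lambda,h)$. ∎

**Proof of Proposition 1(i):** We have no a priori bound on $\Delta:=\hat\varphi-\varphi_0$, so we normalise. Put
$$R:=\max\Big\{1,\ \|\Delta1_D\|,\ \max_{B\subset D}|B|^{1/2}[\Delta]_B\Big\},\qquad\lambda:=1/R,\qquad h:=\lambda\Delta1_D\in\mathcal H.$$
Since $E_Z(TU)_j^4\le C$, we have $\|TU\|_J^2=E[U^2]+o_P(1)$ and $\|TU\|_{\rm un}=o_P(1)$. Comparing $Q_n(\hat\varphi)$ with $Q_n(\varphi_0)$ gives
$$\|T(\lambda U-h)\|_{\rm cl}^2+\|T(\lambda U-\lambda\Delta)\|_{\rm un}^2\le\lambda^2E[U^2]+o_P(1).\tag{8}$$

*Step 1: the normalised error vanishes.* By (8) and Lemma 3, $\|s(h)\|_{\rm cl}=O_P(1)$. By (2), $\alpha\|s(h)\|_{\rm un}^2=O_P(\varepsilon)$. Thus (3) gives $\|Ah\|_Z=o_P(1)$. The adjoint of $A$ has dense range by Assumption 1, and $\|h\|\le1$. Therefore $\langle h,g\rangle=o_P(1)$ for each fixed $g\in L^2[0,1]$. Taking $g(x)=E[U\mid X=x]f_X(x)$ in Lemma 4, we get
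$$\|T(\lambda U-h)\|_{\rm cl}^2\ge\lambda^2E[U^2]+c\|h\|^2-o_P(1).$$
Then (8) shows that $\|h\|=o_P(1)$ and $\|\lambda T\Delta\|_{\rm un}=o_P(1)$.

Let $v:=\lambda T(\hat\varphi1_{D^c})$, which vanishes on clean groups. Lemma 3 gives $\|\xi(h)\|_J=o_P(1)$. By (2) and a variance bound, $E_Z\|T(\varphi_01_{D^c})\|_J^2\le C\|\varphi_01_{D^c}\|^2\to0$. Hence
$$\|v+s(h)\|_{\rm un}=o_P(1),\qquad\|s(h)\|_{\rm cl}=O_P(1).\tag{9}$$
In words, any spike at the boundary must be cancelled by the interior part of the error, in exactly those groups where the extreme observations fall.

*Step 2: $R$ is bounded.* Let $R_0$ be a large constant, and suppose that $R>R_0$ and $\|h\|\le1/R_0$. Then $R=|B|^{1/2}[\Delta]_B$ for some $B\subset D$. By Lemma 1, applied to $\varphi_0$ and then to $\hat\varphi$, we have $\lambda|\hat\varphi|\ge c|B|^{-1/2}$ throughout some test interval $I$ of $B$. Since $\|\lambda\hat\varphi1_D\|\le C/R_0$, at least half of $I$ lies outside $D$. So $B$ is one of the two outermost shells of $D$, and $I\setminus D$ is one of at most $2m+2$ nonrandom intervals of length at least $c\tau$.

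With probability tending to one, each of these intervals contains at least $c\varepsilon J$ observations. The expected number of pairs of extreme observations that share a group is at most $C\varepsilon^2J$. So at least $c\varepsilon J$ groups have a single extreme observation, lying in $I$. These groups satisfy $|v_j|\ge c\varepsilon^{-1/2}$.

Let $h'\in\mathcal N$ represent $h$, and put $S(h'):=\{j:|s_j(h')|\ge\varepsilon^{-1/4}\}$. By (6) and (9), all but $o_P(\varepsilon J)$ of the groups just found belong to $S(h')$. Also $\#S(h')=O_P(\varepsilon^{1/2}J)$, so $\#S(h')\le\varepsilon^{1/3}J$ with probability tending to one.

Now fix any $h'\in\mathcal N$ with $\#S(h')\le\varepsilon^{1/3}J$. Given $Z_1,\dots,Z_n$, the number of extreme observations in the groups of $S(h')$ is a sum of independent Bernoulli variables with mean at most $C\varepsilon^{4/3}J$. By Chernoff's bound, it exceeds $c\varepsilon J/2$ with probability at most $\exp(-c\varepsilon J/4)$. A union bound over $\mathcal N$ yields $P(R>R_0)\to0$.

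Hence $\|\Delta1_D\|=R\|h\|=o_P(1)$, and $D$ contains $[\alpha,1-\alpha]$. ∎

**Proof of Proposition 1(ii):** We keep the notation, with $\varepsilon=(\log n)^{-2}$, and fix a large $L$. Partition $D^c$ into *blocks*: the shells outside $D$ with $n|B|\ge L$, and two end intervals of length $t$, where $L\le nt<2L$. Let $b_B$ be the supremum of $\lambda|\hat\varphi|$ over $B\cap[X_{(1)},X_{(n)}]$, and put
$$\beta^2:=\sum_B|B|b_B^2,\qquad\rho^2:=\frac1n\sum_{X_i\notin D}\lambda^2\hat\varphi(X_i)^2.$$
Sums over $B$ now run over the blocks. We show that $\beta$ is small.

*Step 1: $\beta$ is controlled by $v$.* Consider the test intervals $I$ of the retained shells $B$. By Chebyshev's inequality, outside an event of probability $C/L$, every $I\setminus D$ of length at least $|I|/2$ contains at least $cn|B|$ observations. We work outside that event. For such an $I$, the quantity $|B|\inf_I\lambda^2\hat\varphi^2$ is at most $C$ times the part of $\rho^2$ that comes from $B^*$. The other test intervals belong to the two shells adjacent to $D$. For them the same quantity is at most $C(\|h\|^2+\|\varphi_01_{B^*}\|^2)=o_P(1)$.

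We apply Lemma 1 to the retained shells. For the left end interval, we use the argument of (4) with $x_0=X_{(1)}$ and with $x_1,\dots,x_m$ in the last $m$ test intervals of $[t,2t)$. These nodes are separated by at least $ct$, because the first test interval contains an observation. The right end is symmetric. As the intervals $B^*$ have bounded overlap, we obtain $\beta^2\le CL\rho^2+o_P(1)$.

Let $N_B$ count the observations in $B$ that share their group with another extreme observation. Then $EN_B\le C\varepsilon n|B|$. Separating these observations from the other extreme ones gives
$$\rho^2\le2\|v\|_J^2+\beta^2\sum_B\frac{N_B}{n|B|}=2\|v\|_J^2+\beta^2O_P(\varepsilon\log n).$$
Therefore
$$\beta\le CL^{1/2}\|v\|_J+o_P(1).\tag{10}$$

*Step 2: the interior cannot cancel $v$.* Let $k:=\lceil\alpha^{-1/(2m)}\rceil$. Cut each shell $B'\subset D$ into $\lceil k|B'|^{1/(4m)}\rceil$ equal pieces, and replace $h$ on each piece by its Taylor polynomial of degree $m-1$. The $L^1$ error on $B'$ is at most $k^{-m}|B'|^{1/4}$, so the total error is at most $C\alpha^{1/2}$. By (2),
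$$s(h)=w+w',\qquad w\in\mathcal W,\qquad\max_j|w'_j|\le C,$$
where the subspace $\mathcal W\subset\mathbb R^J$ depends only on $Z_1,\dots,Z_n$ and has dimension at most $C(k+\log n)$. By (9), $\|w\|_J\le\|v\|_J+O_P(1)$. Also $\|w'\|_{\rm un}=o_P(1)$.

Let $j(i)$ be the group of observation $i$, and define
$$\Gamma_B:=\sup\Big\{\sum_{X_i\in B}|u_{j(i)}|:\ u\in\mathcal W,\ \|u\|_J\le1\Big\}.$$
For each $u$, the sum has conditional mean at most $Cn|B|$. By symmetrisation and contraction (Ledoux and Talagrand (1991)), the second moment of the supremum of the centred sum is at most a constant times that of $\sup_u|\sum_i\pm1_B(X_i)u_{j(i)}|$, with independent random signs. Expanding in an orthonormal basis of $\mathcal W$ bounds the latter by $Cn|B|\dim\mathcal W$. Hence $E_Z\Gamma_B^2\le Cn|B|(n|B|+\dim\mathcal W)$. The Cauchy–Schwarz inequality gives
$$|\langle v,w\rangle_J|\le C\beta\,\|w\|_J\Big(\sum_B\frac{\Gamma_B^2}{Jn|B|}\Big)^{1/2}.$$
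The last sum has mean at most $C\{\varepsilon+(k+\log n)(\log n)/J\}$. This tends to zero when $J\ge n^{1/(2m+1)}\log n$.

Finally, by (9) and (10),
$$\|v\|_J^2=\langle v,v+s(h)\rangle_J-\langle v,w'\rangle_J-\langle v,w\rangle_J\le o_P(1)\,(1+\|v\|_J^2).$$
So $\|v\|_J$ and $\beta$ are $o_P(1)$ outside an event of probability $C/L$. Since $\|\tilde\varphi1_{D^c}\|\le R\beta$, $\|\varphi_01_{D^c}\|\to0$ and $L$ is arbitrary, the result follows from the proof of (i). ∎

## 3 Inconsistency with too few or too many instruments

We call $\hat\varphi$ *locally consistent* if $\int_a^{1-a}(\hat\varphi-\varphi_0)^2=o_P(1)$ for every $a\in(0,1/2)$. Propositions 1 and 2 together show that all naive estimators over $\Theta_m$ are locally consistent, in all models that satisfy Assumptions 1 and 2 with $\varphi_0\in\Theta_m$, **if and only if**
$$J/n\to0\qquad\text{and}\qquad\liminf J\,n^{-1/(2m+2)}>0.$$

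**Proposition 2.** *Let $\varphi_0(x)=1+e^x$.*

*(i) Suppose that $\liminf J\,n^{-1/(2m+2)}=0$. There is a distribution of $(X,Z)$, satisfying Assumptions 1 and 2, with the following property for every error $U$ allowed by (1) and Assumption 2. Along a subsequence, with probability tending to one, some $\hat\varphi\in\Theta_m$ has $Q_n(\hat\varphi)=0$ and equals $\varphi_0-1$ on $[1/4,3/4]$. Its derivatives of orders $0,\dots,m$ are all nonnegative.*

*(ii) Suppose that $\limsup J/n>0$. Let Assumptions 1 and 2 hold, with $U=X-E[X\mid Z]$. Then no naive estimator over $\Theta_m$ is locally consistent.*

**Proof of (i):** We build a model in which a boundary spike imitates a constant, and small oscillations then absorb the sampling noise. We write $|\cdot|_p$ for the $\ell^p$ norm.

For each $J$ there are $K=100J$ vectors $a_k\in\{-1,1\}^J$ such that
$$\frac1K\sum_k|a_k'u|\ge|u|_2/6\qquad\text{for all }u\in\mathbb R^J.\tag{11}$$
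This is a standard Euclidean embedding (Kashin (1977), Figiel, Lindenstrauss, and Milman (1977)). Indeed, for random signs and $|u|_2=1$, the left side has mean at least $3^{-1/2}$. By symmetrisation and contraction, its expected maximal deviation from that mean is at most $4(J/K)^{1/2}=0.4$.

*The model.* Choose increasing sample sizes $N_l$, $l\ge2$, such that $J=J_{N_l}$ satisfies
$$J^{m+1}N_l^{-1/2}\le2^{-l(m+2)}.\tag{12}$$
Fix a smooth nonzero function $\omega$ with support in $(0,1)$, $|\omega|\le1$ and $\int\omega=0$. Cut $[2^{-l-1},2^{-l})$ into $K=100J$ pieces of length $\delta=2^{-l-1}/K$. Let $\omega_{lk}$ be the copy of $\omega$ on piece $k$, with the same height. With the vectors of (11), set
$$p_l(x,z):=\tfrac14\sum_ka_{kj}\,\omega_{lk}(x)\qquad\text{for }z\in((j-1)/J,\,j/J].$$
Let $e_1,e_2,\dots$ enumerate the functions $1_I-1_{I'}$, where $I$ and $I'$ are intervals of equal length with rational endpoints in $(0,1)$. Let $z_1,z_2,\dots$ be distinct irrational points of $(0,1)$. Take $Z$ uniform and
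$$f(x|z):=1+\sum_lp_l(x,z)+\sum_k\eta_ke_k(x)1\{z\le z_k\}.$$
Here $0<\eta_k\le2^{-k-2}$. We also require $\eta_k\le2^{-k}/N_l$ for each of the finitely many $l$ such that the support of $e_k$ meets $(0,2^{-l}]\cup[1-2^{-l},1)$. On that set, the last sum is then at most $1/N_l$ in absolute value.

The function $f$ is a conditional density with values in $[1/2,3/2]$. For $h\in L^2[0,1]$, the two series defining $Ah$ converge uniformly in $z$, and the first is continuous at irrational points. So $Ah$ has a jump $-\eta_k\langle h,e_k\rangle$ at $z_k$. If $Ah=0$ almost everywhere, all these jumps vanish. Then $h$ is constant, and hence zero. Assumptions 1 and 2 therefore hold.

*The spike.* Let $n=N_l$, and let $\psi_l$ be the multiple of $(x-1+2^{-l})_+^m$ that integrates to one. Then $\|\psi_l\|^2\le C2^l$ and $|A\psi_l-1|\le1/n$. The vector $y$ of group means of the residual $Y-(\varphi_0-1+\psi_l)(X)$ thus satisfies
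$$|y|_2=O_P(2^{l/2}Jn^{-1/2}).$$

*The exact fit.* Let $M_{jk}$ be the mean of $\omega_{lk}(X_i)$ over $G_j$, and let $M^0_{jk}:=\frac14\delta\|\omega\|^2a_{kj}$. By (11), $|(M^0)'u|_1\ge c2^{-l}|u|_2$ for all $u$.

The empirical distribution function of $Z$ converges uniformly at rate $n^{-1/2}$. So the fraction of $G_j$ outside $((j-1)/J,j/J]$ is $O_P(Jn^{-1/2})$, uniformly in $j$. Hence $E_ZM_{jk}-M^0_{jk}=O_P(\delta Jn^{-1/2})$ uniformly, and the conditional variance of $M_{jk}$ is at most $C\delta J/n$. The squared Frobenius norm of $M-M^0$ is therefore $O_P(J^3\delta/n)$. By (12), uniformly in $u$,
$$|(M-M^0)'u|_1\le O_P(2^{-l/2}J^{3/2}n^{-1/2})\,|u|_2=o_P(2^{-l})\,|u|_2.$$
With probability tending to one, $|M'u|_1\ge c2^{-l}|u|_2$ for all $u$. By duality, there is then a vector $\theta$ with $M\theta=y$ and $|\theta|_\infty\le C2^l|y|_2$.

Put $g:=\sum_k\theta_k\omega_{lk}$. By (12), its derivatives of orders $0,\dots,m$ are bounded by
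$$C\delta^{-m}|\theta|_\infty=O_P\big(2^{l(m+3/2)}J^{m+1}n^{-1/2}\big)=o_P(1).$$
The function $\hat\varphi:=\varphi_0-1+\psi_l+g=e^x+\psi_l+g$ has all the stated properties. ∎

**Proof of (ii):** Pass to a subsequence on which $\alpha\ge c$, so that the group sizes and the coordinates of $TX$ are bounded. Suppose that $\hat\varphi$ is locally consistent, and put $\Delta:=\hat\varphi-\varphi_0$. By Lemma 1, the supremum and the variation of $\Delta$ on $[a,1-a]$ are $O_P(1)$. The Glivenko–Cantelli theorem then gives
$$n^{-1}\sum_i\Delta(X_i)^21\{a\le X_i\le1-a\}=o_P(1).$$
The groups with an observation outside $[a,1-a]$ form a fraction at most $Ca+o_P(1)$, and $\|T\Delta\|_J\le2\|TU\|_J+o_P(1)=O_P(1)$. Letting $a\to0$, we get $\langle T\Delta,TX\rangle_J=o_P(1)$.

On the other hand, $E[UX\mid Z]=\mathrm{Var}(X\mid Z)\ge c$, because $f$ is bounded. So $\langle TU,TX\rangle_J\ge c-o_P(1)$. For a small fixed $t>0$, the function $\hat\varphi(x)+tx$ belongs to $\Theta_m$ and lowers the criterion by
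$$\alpha\big\{2t\langle T(U-\Delta),TX\rangle_J-t^2\|TX\|_J^2\big\}\ge\alpha\,(ct-o_P(1)).$$
This contradicts the definition of a naive estimator. ∎

In the model of Proposition 2(i), $Q_\infty(\varphi_0-1+\psi_l)\to0$. The population problem is thus ill-posed even when the error is measured on $[1/4,3/4]$ only. For $m=1$, this also shows that injectivity cannot replace the monotone instrument assumption in the truncated-norm inequality of Chetverikov and Wilhelm (2017). Yet Proposition 1 applies to that same model once $J$ is large enough.

The threshold $n^{1/(2m+2)}$ is a worst case over models and over minimisers, and we claim no rate of convergence. We do not know the exact order of $J$ at which the trimming in Proposition 1(i) can be dropped. The two propositions place it between $n^{1/(2m+2)}$ and $n^{1/(2m+1)}\log n$.
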